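# How Closely Can Calibration Track the Oracle Correction? An Exact Limit for the Orthogonal LASSO Near the Universal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for selected regression coefficients can be widened until their false coverage rate (FCR) falls to a level $q$. The smallest sufficient widening is the oracle correction factor, which TwinPoSI (Wang, Li and Li, 2026) estimates from synthetic data. We determine how well any method can do this in a Gaussian linear model with an orthogonal design and known variance. Suppose that at most $p^{\zeta+o(1)}$ of the $p$ coefficients are nonzero, with $0<\zeta\le1$. Suppose also that the standardized LASSO penalty $\lambda$ selects on average $m$ features from pure noise, where $m\to\infty$ and $m=p^{o(1)}$. Define
$$K=\frac{2\log m}{\lambda\,\sin\big(\pi\min\{\sqrt\zeta,1/2\}\big)}.$$
Consider rules that, with probability tending uniformly to one, exceed the oracle correction by at most $u$ standard errors, where $Ku\to a<\infty$. For classical initial intervals, the best asymptotic worst-case FCR of such rules is exactly $\Psi_q(a)$, the value of an extremal problem for band-limited functions. It equals one at $a=0$, always exceeds $q$, and satisfies $\Psi_q(a)-q\asymp a^{-1/2}e^{-a/2}$ as $a\to\infty$. The same lower bound holds for the bootstrap initial intervals of TwinPoSI, however the twins are generated and however many are used.

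## 1 Introduction

Features that survive a selection step tend to have inflated estimates, so their unadjusted confidence intervals miss too often. The false coverage rate (FCR) measures this by the expected fraction of reported intervals that miss (Benjamini and Yekutieli, 2005). A simple remedy is to widen every reported interval by a common amount. The right amount depends on the unknown coefficients, and we ask how accurately it can be learned.

We work with the model $\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$, $\sigma$ is known, and $\mathbf X^\top\mathbf X=n\mathbf I_p$. All lengths are measured in units of the standard error $\sigma/\sqrt n$. Thus
$$z=\frac{\mathbf X^\top\mathbf y}{\sigma\sqrt n}\sim\mathcal N(\theta,\mathbf I_p),\qquad \theta=\frac{\sqrt n\,\boldsymbol\beta^*}{\sigma},$$
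and the LASSO with penalty $\sigma\lambda/\sqrt n$ selects $\hat{\mathcal S}=\{j:|z_j|>\lambda\}$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The expected number of selections when $\theta=0$ is
$$m=2p\,\bar\Phi(\lambda).$$

Some methods avoid learning the selection bias. They adjust the confidence level (Benjamini and Yekutieli, 2005) or condition on the selection event (Lee et al., 2016). Others imitate an oracle who knows the bias. Morrison and Simon (2017) bootstrap oracle intervals for ranked estimates. Wang, Li and Li (2026) define the oracle correction factor $T_q$ and estimate it from *statistical twins*, which are datasets simulated from a fitted model. Their method, TwinPoSI, controls the FCR asymptotically when the number of twins grows and the twins do not understate noncoverage. It also attains the oracle length along one orthogonal sequence with strong signals. This leaves open whether better twins could be valid and nearly oracle for all sparse coefficient vectors.

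Known impossibility results do not settle this question. Leeb and Pötscher (2006) show in fixed dimension that post-selection distributions cannot be estimated uniformly. The FCR, however, is an average over many features, and averages can often be learned. In empirical Bayes problems, Ignatiadis and Wager (2022) quantify the uncertainty of posterior functionals, and Xie (2026) gives minimax lower bounds for posterior quantiles. Here the coefficients are fixed, the selected features lie in a receding tail, and we seek exact constants.

In this paper, we find the exact minimax trade-off between FCR and excess widening for classical initial intervals, when $m\to\infty$ and $m=p^{o(1)}$. We are not aware of an earlier exact result of this kind. The lower bound dualizes a two-prior problem and then applies complex analysis, a strategy we take from Polyanskiy and Wu (2019), who build on Donoho and Liu (1991). The upper bound estimates a smooth surrogate without bias, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The latter paper also obtains a minimax constant from approximation theory. Our contribution is to identify the limiting problem created by selection, compute its bandwidth, and construct a rule that uses all of that bandwidth.

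Section 2 defines the calibration problem and the limiting curve. Section 3 states the bounds, and Section 4 discusses their scope. The proofs are in Appendices A–C.

## 2 Calibration and Band-Limited Approximation

### 2.1 The Oracle Correction and Overshoot

Fix $q\in(0,1)$ and let $\Theta_s=\{\theta:\|\theta\|_0\le s\}$, with $s\le p$. We consider two kinds of initial interval.

- The **classical** interval is $[z_j-c,z_j+c]$, where $\bar\Phi(c)=q/2$.
- The **bootstrap** interval is the one used by TwinPoSI with $\hat\sigma=\sigma$. Let $\hat\theta$ be the LASSO estimate, and let $\hat\theta^{(1)},\dots,\hat\theta^{(R)}$ be LASSO refits on independent draws from $\mathcal N(\hat\theta,\mathbf I_p)$. The endpoints are the empirical $q/2$ and $1-q/2$ quantiles of the values $2\hat\theta_j-\hat\theta_j^{(l)}$. We assume $R=p^{o(1)}$, which covers both choices of $R$ in Wang, Li and Li (2026).

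Extend both ends of each initial interval by $t\ge0$. Let $\mathrm{FCP}(t)$ be the number of $j\in\hat{\mathcal S}$ whose interval misses $\theta_j$, divided by $|\hat{\mathcal S}|\vee1$. The oracle correction factor is
$$T_q(\theta)=\inf\{t\ge0:\mathbb E_\theta\,\mathrm{FCP}(t)\le q\}.$$

**Definition 1.** A *calibration rule* is a statistic $\hat T\ge0$, which may use the data, the bootstrap draws and independent randomness. Its worst-case FCR is
$$\mathrm{FCR}^*(\hat T)=\sup_{\theta\in\Theta_s}\mathbb E_\theta\,\mathrm{FCP}(\hat T).$$
It has *overshoot at most* $u=u_p\ge0$ if
$$\sup_{\theta\in\Theta_s}\mathbb P_\theta\{\hat T>T_q(\theta)+u\}\to0\qquad\text{as }p\to\infty.$$

### 2.2 The Trade-off Curve

Let $\mathcal B$ be the class of entire functions of exponential type at most one that are real and bounded on $\mathbb R$. With $\|\cdot\|_\infty$ taken over $\mathbb R$, each $f\in\mathcal B$ satisfies $|f(v)|\le\|f\|_\infty e^{|\operatorname{Im}v|}$ and Bernstein's inequality $\|f'\|_\infty\le\|f\|_\infty$ (Boas, 1954).

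**Definition 2.** For $a\ge0$, let $\Psi_q(a)$ be the infimum of $\alpha+\gamma q$ over $\alpha,\gamma\ge0$ and $f\in\mathcal B$ such that
$$\mathbf 1\{v\ge a\}\le f(v)\le\alpha+\gamma\mathbf 1\{v>0\}\qquad\text{for all }v\in\mathbb R.\tag{1}$$
Set $\Psi_q(\infty)=q$.

To interpret (1), suppose that only the averages of functions in $\mathcal B$ can be observed. If one distribution puts mass at most $q$ above $0$, then every distribution with the same averages puts mass at most $\Psi_q(a)$ above $a$.

**Proposition 1.** *The function $\Psi_q$ is continuous and nonincreasing, $\Psi_q(0)=1$, and $\Psi_q(a)>q$ for every finite $a$. As $a\to\infty$, $\Psi_q(a)-q\asymp a^{-1/2}e^{-a/2}$, with constants depending only on $q$.*

The decay rate comes from a theorem of Eremenko and Yuditskii (2007), as shown in Appendix A.

## 3 Theoretical Limits of Calibration

### 3.1 The Exact Minimax FCR

**Assumption 1.** As $p\to\infty$, we have $m\to\infty$, $\log m=o(\log p)$, and $\log s/\log p\to\zeta\in(0,1]$.

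Under this assumption, $\lambda$ agrees to first order with the universal threshold $\sqrt{2\log p}$. Define
$$r_*=\min\{\sqrt\zeta,\,1/2\},\qquad K=\frac{2\log m}{\lambda\sin(\pi r_*)}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $Ku\to a\in[0,\infty)$. For classical or bootstrap initial intervals, every rule with overshoot at most $u$ satisfies*
$$\liminf_{p\to\infty}\mathrm{FCR}^*(\hat T)\ge\Psi_q(a).$$

**Theorem 2.** *Suppose that Assumption 1 holds and $Ku\to a\in[0,\infty]$. For classical initial intervals, some rule with overshoot at most $u$ satisfies*
$$\limsup_{p\to\infty}\mathrm{FCR}^*(\hat T)\le\Psi_q(a).$$

Theorem 1 places no restriction on computation, so it covers every way of generating and using twins. In particular, overshoot $o(1/K)$ forces the worst-case FCR to tend to one.

For classical initial intervals, the two theorems and Proposition 1 give the exact price of validity. Overshoot at most $u$ is compatible with asymptotic FCR control at level $q$ if and only if $Ku\to\infty$. When $Ku\to a$, it is compatible with control at level $q+\eta$ if and only if $a\ge a_\eta$, where
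$$a_\eta=\min\{a:\Psi_q(a)\le q+\eta\}=2\log(1/\eta)-\log\log(1/\eta)+O(1)\qquad(\eta\downarrow0).$$

The resolution $1/K$ worsens with the sparsity exponent up to $\zeta=1/4$ and is constant afterwards. Knowing that only $p^{1/4}$ coefficients are nonzero is therefore asymptotically no better than knowing nothing. The proofs are in Appendices B and C.

**Example 1.** Let $\lambda=\sqrt{2\log p}-\kappa$, with $\kappa>0$ and $u$ fixed, and use classical initial intervals. Then $(\log m)/\lambda\to\kappa$. The minimax FCR tends to $\Psi_q(2\kappa u)$ when $s=\lfloor p^{1/2}\rfloor$, and to $\Psi_q(4\kappa u)$ when $s=\lfloor p^{1/36}\rfloor$. Although the number of selected features diverges, no uniformly valid rule has bounded overshoot.

### 3.2 Smaller Penalties

The orthogonal example of Wang, Li and Li (2026) has $m=p^{1/2+o(1)}$, which lies outside Assumption 1. The obstruction persists there, although we do not identify its exact size.

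**Theorem 3.** *Suppose that $m\to\infty$, $s\ge mp^{c_0}$ for a constant $c_0>0$, and $u=O(\lambda/\log m)$. For classical or bootstrap initial intervals, every rule with overshoot at most $u$ has $\liminf\mathrm{FCR}^*(\hat T)>q$.*

With their penalty, this applies to $u=O(1/\sqrt{\log p})$ and any sparsity exponent above $1/2$. The proof is in Appendix B.

## 4 Discussion

Our bounds are consistent with the guarantees for TwinPoSI. Its FCR theorem allows the twins to be conservative, and its length theorem concerns signals of size $4\lambda$. Our least favorable configurations consist of signals below the selection threshold. When $\zeta\ge1/4$, the hardest place to resolve them is near $3\lambda/4$.

Three limitations remain. The attaining rule is an asymptotic construction that uses $\zeta$ and $u$, and we make no claim about its finite-sample performance. Attainment is proved only for classical initial intervals. Finally, the exact curve is unknown when $m$ grows polynomially in $p$ or the design is correlated.

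## Appendix A: Proof of Proposition 1

Monotonicity is clear, and $f\equiv1$ shows that $\Psi_q\le1$. At $a=0$, (1) gives $\alpha\ge f(0)\ge1$, so $\Psi_q(0)=1$. If (1) holds with $\alpha+\gamma q\le1$, then $\|f'\|_\infty\le\|f\|_\infty\le1/q$. Adding $(a-a')/q$ to both $f$ and $\alpha$ makes (1) hold at $a'<a$. Hence $\Psi_q$ is Lipschitz.

Let $L(A)$ be the least uniform error in approximating $\operatorname{sgn}v$ on $\{|v|\ge A\}$ by entire functions of exponential type at most one. Eremenko and Yuditskii (2007, Theorems 2 and 3) show that $L(A)>0$ and that $\sqrt A\,e^AL(A)\to\sqrt{2/\pi}$. Their extremal function $g$ is real and monotone on $[-A,A]$, so $\|g\|_\infty\le1+L(A)$.

Put $L=L(a/2)$. The function $\{1+L+g(v-a/2)\}/2$ satisfies (1) with $\alpha=L$ and $\gamma=1$. Conversely, (1) implies $\alpha+\gamma\ge1$, and
$$\alpha+\gamma q-q=(1-q)\alpha+q(\alpha+\gamma-1).\tag{2}$$
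With $d=\max\{\alpha,\alpha+\gamma-1\}$, the function $2f(v+a/2)-1-d$ is within $d$ of $\operatorname{sgn}v$ on $\{|v|\ge a/2\}$. Thus $d\ge L$, and
$$\min\{q,1-q\}\,L(a/2)\le\Psi_q(a)-q\le L(a/2).\qquad\blacksquare$$

## Appendix B: Proofs of the Lower Bounds

Under the hypotheses of either theorem, $m\to\infty$ and $\lambda^2\sim2\log(p/m)\asymp\log p$. Below, $C$ denotes constants that do not depend on $p$. We describe a coefficient $\theta_j$ by its *depth* $x=\lambda-\theta_j$.

### B.1 A Harmonic Measure

Fix $0<r<1/2$. For $0<\xi<r$, define
$$\Lambda_r(\xi)=\frac2\pi\operatorname{arccosh}\frac{\tan\pi r}{\tan\pi\xi}.$$
Differentiation gives
$$|\Lambda_r'(\xi)|=2\Big\{\sin^2\pi\xi\,\Big(1-\frac{\sin^2\pi\xi}{\sin^2\pi r}\Big)\Big\}^{-1/2}\ge\frac4{\sin\pi r}.\tag{3}$$
Equality holds at the point $\xi_*\in(0,r)$ with $\sin^2\pi\xi_*=\frac12\sin^2\pi r$.

Let $\Omega$ be the strip $\{0<\operatorname{Re}\xi<1/2\}$ with the slit $(0,r]$ removed. Let $\omega$ be the harmonic measure of its two vertical sides. The map $\xi\mapsto\tan^2\pi r/\tan^2\pi\xi$ sends $\Omega$ conformally onto $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$, and sends the slit to $[1,\infty)$. The map $\cosh^2$ sends the horizontal strip of heights $(0,\pi/2)$ conformally onto the same domain. Hence, near $\xi_*$,
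$$\omega(\xi)=|\operatorname{Im}\Lambda_r(\xi)|=\frac{4|\operatorname{Im}\xi|}{\sin\pi r}+O(|\xi-\xi_*|^2).\tag{4}$$

### B.2 Two Indistinguishable Priors

Set
$$\epsilon=\max\{1/\log m,\lambda^{-1/2}\},\qquad M=m/\epsilon,\qquad K_r=\frac{2\log m}{\lambda\sin\pi r}.$$
Let $x(\xi)=\epsilon\lambda+(1-4\epsilon)\lambda\xi$, and put $x_0=x(0)$, $x_*=x(\xi_*)$ and $J=x([0,r])$. Note that $\epsilon\to0$, $x_0\to\infty$ and $1/K_r=o(\lambda)$.

For a probability measure $\mu$ on $J$, let $\Pi_\mu$ be the prior under which the $p$ depths are independent with the following law. It has mass $Mx\,\mu(dx)/\{p\phi(x)\}$ on $J$ and an extra atom of mass $mx_0/\{p\phi(x_0)\}$ at $x_0$. The remaining mass is at $x=\lambda$, that is, at $\theta_j=0$. Uniformly in $\mu$, the expected number of nonzero coefficients is at most
$$m\,e^{(r^2/2+o(1))\lambda^2}=m\,(p/m)^{r^2+o(1)}=o(p).\tag{5}$$
In particular, the prior is well defined for large $p$.

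**Lemma 1.** *Fix $\iota\in\{-1,1\}$. Let $A_p,B_p:J\to[0,1]$ be continuous, with $\min_JB_p\to0$. Suppose that, for almost every $v\in\mathbb R$,*
$$A_p(x_*+\iota v/K_r)\to A(v),\qquad B_p(x_*+\iota v/K_r)\to B(v).$$
*Then there are $f\in\mathcal B$, $\alpha\in\mathbb R$ and $\gamma\ge0$ with $A\le f\le\alpha+\gamma B$ almost everywhere, and sequences of probability measures $\mu_0,\mu_1$ on $J$, such that*

1. *$\limsup\int B_p\,d\mu_0\le q$ and $\liminf\int A_p\,d\mu_1\ge\alpha+\gamma q$;*
2. *the total variation distance between the laws of $z$ under $\Pi_{\mu_0}$ and $\Pi_{\mu_1}$ tends to zero. This remains true if both $\mu_i$ are mixed with a common measure in a common proportion.*

*Proof.* **Step 1: linear statistics are analytic in a strip.** Let $P_\mu$ be the density of $\delta=z_1-\lambda$ under $\Pi_\mu$. By (5) and $\phi(\lambda)\ge\lambda\bar\Phi(\lambda)$,
$$pP_\mu(\delta)\ge b(\delta):=\frac p2\phi(\lambda+\delta)+\frac{mx_0\,\phi(x_0+\delta)}{\phi(x_0)}\ge me^{-\delta^2/2}\Big(\frac\lambda4e^{-\lambda\delta}+x_0e^{-x_0\delta}\Big).$$
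For real $g\in L^2(b)$, put $\bar g=g-\int g(\delta)\phi(\lambda+\delta)\,d\delta$. Since $b\ge(p/2)\phi(\lambda+\cdot)$ and $\int b\le p$, we have $\|\bar g\|_{L^2(b)}\le3\|g\|_{L^2(b)}$. Define
$$f_g(x)=Mx\int\bar g(\delta)e^{-x\delta-\delta^2/2}\,d\delta.$$
With $D=p(P_{\mu_1}-P_{\mu_0})$, the definition of the priors gives $\int gD=\int f_g\,d(\mu_1-\mu_0)$.

On the strip $x_0\le\operatorname{Re}x\le\lambda/2-x_0$, splitting the integral at $\delta=0$ gives
$$\int\frac{e^{-2\delta\operatorname{Re}x-\delta^2}}{b(\delta)}\,d\delta\le\frac1{mx_0^2}+\frac2{m\lambda x_0}\le\frac3{mx_0^2}.$$
So $f_g$ is continuous on this strip and analytic inside it. By Cauchy–Schwarz and $|x|\le\lambda|1+x/\lambda|$,
$$\Big|\frac{f_g(x)}{1+x/\lambda}\Big|\le C\sqrt m\,\epsilon^{-2}\|g\|_{L^2(b)}.\tag{6}$$

**Step 2: duality.** Consider the payoff
$$\int(A_p-f_g)\,d\mu_1+\int(f_g-\gamma B_p)\,d\mu_0+\gamma q.$$
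It is maximized over $(\mu_0,\mu_1)$ and minimized over $0\le\gamma\le1/\epsilon$ and $\|g\|_{L^2(b)}\le1/\epsilon$. The payoff is affine in each pair of variables. It is weakly continuous in $(\mu_0,\mu_1)$, which ranges over a compact convex set. By the minimax theorem (Fan, 1953), both orders of optimization give the value
$$V_p=\max_{\mu_0,\mu_1}\Big\{\int A_p\,d\mu_1-\frac1\epsilon\Big(\int B_p\,d\mu_0-q\Big)_+-\frac1\epsilon\Big(\int\frac{D^2}{b}\Big)^{1/2}\Big\}.$$
Clearly $V_p\le1$. Putting both measures at a minimizer of $B_p$ shows that $V_p\ge0$ for large $p$. A maximizing pair therefore satisfies
$$\int A_p\,d\mu_1\ge V_p,\qquad\int B_p\,d\mu_0\le q+\epsilon,\qquad\int D^2/b\le\epsilon^2.$$
Thus $\chi^2(P_{\mu_1},P_{\mu_0})\le\epsilon^2/p$, and the $p$-fold products have $\chi^2$-divergence at most $e^{\epsilon^2}-1$. Common mixing only shrinks $D$, so part 2 follows.

**Step 3: the limit of the dual solutions.** Choose $(\gamma_p,g)$ within $\epsilon$ of optimal for the minimizing player. Set $f_p=f_g+\max_J(A_p-f_g)$ and $\alpha_p=\max_J(f_p-\gamma_pB_p)$. Then
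$$A_p\le f_p\le\alpha_p+\gamma_pB_p\ \text{ on }J,\qquad\alpha_p+\gamma_pq\le V_p+\epsilon\le2.$$
Evaluating at a point where $B_p\le q/2$ gives $\alpha_p+\gamma_pq/2\ge0$. Hence $\gamma_p\le4/q$ and $|\alpha_p|\le2$.

It follows that $f_p(x)/(1+x/\lambda)$ is bounded by $C$ on $J$. By (6), it is bounded by $C\sqrt m\,\epsilon^{-3}$ on the strip. The two-constants theorem on $\Omega$ bounds it at $x(\xi)$ by $C(\sqrt m\,\epsilon^{-3})^{\omega(\xi)}$.

Take $x(\xi)=x_*+\iota v/K_r$ with $v$ in a compact subset of $\mathbb C$. By (4), $\omega(\xi)=\{2|\operatorname{Im}v|+o(1)\}/\log m$. Since $1/\epsilon\le\log m$,
$$|f_p(x_*+\iota v/K_r)|\le Ce^{|\operatorname{Im}v|+o(1)},$$
where $C$ does not depend on the compact set. Pass to a subsequence on which $V_p$ tends to its lower limit and $(\alpha_p,\gamma_p)\to(\alpha,\gamma)$. By Montel's theorem, a further subsequence of the rescaled functions converges locally uniformly to some $f\in\mathcal B$. This limit satisfies $A\le f\le\alpha+\gamma B$ almost everywhere, and $\alpha+\gamma q\le\liminf V_p$. ∎

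### B.3 Proofs of Theorems 1 and 3

Fix $0<r<r_*$ for Theorem 1, or $0<r<\min\{\sqrt{c_0},1/2\}$ for Theorem 3. By (5) and Markov's inequality, $\Pi_\mu(\Theta_s)\to1$ uniformly in $\mu$. Pass to a subsequence that realizes $\liminf\mathrm{FCR}^*(\hat T)$ and on which
$$K_ru\to a_r<\infty,\qquad x_*/K_r\to\rho\in(0,\infty].$$
The limit $\rho$ is positive because $x_*/K_r\asymp\lambda^2/\log m$.

Uniformly over $x\in J$, a feature of depth $x$ is selected with probability $(1+o(1))\phi(x)/x$, and selection with negative sign is relatively negligible. We choose a correction $t_0$ and functions $B_p,A_p$ so that, given selection, the feature is missed at $t_0$ with probability $B_p(x)+o(1)$, and at $t_0+u$ with probability $A_p(x)+o(1)$.

*Classical intervals.* Take $t_0=x_*-c$, $\iota=1$ and
$$B_p(x)=\min\{1,\bar\Phi(x_*)/\bar\Phi(x)\}.$$
Define $A_p$ by replacing $x_*$ with $x_*+u$.

*Bootstrap intervals.* Given selection, $\hat\theta_j=z_j-\lambda\in(0,1]$ with probability $1-o(1)$. All $R$ refits of this coordinate then vanish with probability at least $1-2R\bar\Phi(\lambda-1)=1-o(1)$. On this event the initial interval is the point $2\hat\theta_j$, and it misses at correction $t$ exactly when $\lambda-x-2\hat\theta_j>t$. Take $t_0=\lambda-x_*$, $\iota=-1$ and
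$$B_p(x)=\big\{1-\bar\Phi\big((x+x_*)/2\big)/\bar\Phi(x)\big\}_+.$$
Define $A_p$ by replacing $x_*$ with $x_*-u$.

Within distance $O(1/K_r)$ of $x_*$, the hazard rate $\phi/\bar\Phi$ equals $(1+o(1))x_*$. Lemma 1 therefore applies with $A(v)=B(v-a_r)$ and, respectively,
$$B(v)=\min\{1,e^{\rho v}\}\qquad\text{or}\qquad B(v)=(1-e^{-\rho v/2})_+.$$
When $\rho=\infty$, both expressions are read as $\mathbf 1\{v>0\}$.

Fix $\eta\in(0,1)$. Mix each of the resulting measures, in proportion $\eta$, with a point mass at a minimizer of $B_p$, and call the mixtures $\mu_0,\mu_1$. Under $\Pi_{\mu_i}$, the number of selections and the numbers of misses at $t_0$ and $t_0+u$ are binomial. The zeros and the extra atom contribute $O(m)=o(M)$ to their means, and the mean number of selections is $(1+o(1))M$. By Chebyshev's inequality,
$$\mathrm{FCP}(t_0)-\int B_p\,d\mu_i\to0,\qquad\mathrm{FCP}(t_0+u)-\int A_p\,d\mu_i\to0$$
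in probability, and hence in $L^1$.

Since $\limsup\int B_p\,d\mu_0\le(1-\eta)q$, conditioning on $\theta$ shows that $T_q(\theta)\le t_0$ with $\Pi_{\mu_0}$-probability tending to one. The overshoot condition then gives $\mathbb P(\hat T\le t_0+u)\to1$ under $\Pi_{\mu_0}$.

The least-squares residual and all simulation noise are independent of $(\theta,z)$ and have known laws. By Lemma 1(2), the same event therefore has probability tending to one under $\Pi_{\mu_1}$. As FCP is nonincreasing, $\liminf\mathrm{FCR}^*(\hat T)\ge(1-\eta)(\alpha+\gamma q)$. Letting $\eta\downarrow0$,
$$\liminf\mathrm{FCR}^*(\hat T)\ge\alpha+\gamma q,\qquad B(v-a_r)\le f(v)\le\alpha+\gamma B(v)\ \text{ a.e.}\tag{7}$$

For Theorem 1, we have $\rho=\infty$ and $a_r=a\sin(\pi r_*)/\sin(\pi r)$. By continuity of $f$, (7) implies (1) at $a_r$, so $\alpha+\gamma q\ge\Psi_q(a_r)$. Now let $r\uparrow r_*$ and use the continuity of $\Psi_q$.

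For Theorem 3, letting $v\to\mp\infty$ in (7) gives $\alpha\ge0$ and $\alpha+\gamma\ge1$. If $\alpha+\gamma q\le q$, then (2) forces $\alpha=0$ and $\gamma=1$. Since $B$ is constant on a half-line, so is $f$, and the entire function $f$ is constant. But (7) gives it the limits $0$ and $1$ at $\mp\infty$, a contradiction. ∎

## Appendix C: Proof of Theorem 2

If $a=0$, take $\hat T=0$. Otherwise, fix $a'\in(0,a)$, a triple $(f,\alpha,\gamma)$ satisfying (1) at $a'$, and $\eta>0$. We construct a rule with overshoot at most $u$ and
$$\limsup\mathrm{FCR}^*(\hat T)\le\alpha+\gamma q+5\eta.\tag{8}$$
Proposition 1 and a diagonal choice of $(a',f,\alpha,\gamma,\eta)$ then give the theorem. All error terms below are uniform over $\theta\in\Theta_s$.

Attach two indices $i=(j,\pm)$ to each feature, with
$$x_i=\lambda\mp\theta_j,\qquad e_i=\pm(z_j-\theta_j),\qquad O_i=e_i-x_i=\pm z_j-\lambda.$$
The $O_i$ are observed, and a feature is selected when one of its two $O_i$ is positive. Define
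$$S=\sum_i\bar\Phi(x_i)=\mathbb E|\hat{\mathcal S}|\ge m,\qquad\langle h\rangle=\frac1S\sum_i\bar\Phi(x_i)h(x_i),\qquad F(y)=\langle\mathbf 1\{\cdot\ge y\}\rangle.$$
Chebyshev's inequality gives $|\hat{\mathcal S}|/S=1+o_{\mathbb P}(1)$.

### C.1 Estimating the Depth Distribution

**Lemma 2.** *There are statistics $V(y)$ such that, uniformly over $y>0$,*
$$(1-e^{-y})F(y+u)-o_{\mathbb P}(1)\le V(y)\le\alpha+\gamma F(y)+o_{\mathbb P}(1).$$

*Proof.* Choose $\eta_1\in(0,1/2)$ with $(1-\eta_1)(1-2\eta_1)a>a'$. Put
$$N=(1/2-\eta_1)\log m,\qquad\ell=\frac{4(1-\eta_1)}{\sin\pi r_*}.$$
Then $N\to\infty$, $N=o(\lambda^2)$, and $N\ell u/\lambda\ge a'$ for large $p$. Let $\Sigma=\{0\le\operatorname{Re}\xi\le1/2\}$.

**Step 1: surrogates for the step function.** We find a constant $\Delta>0$, a compact interval $I$ with $0$ in its interior, and an open vertical strip $\Sigma'\supset\Sigma\cup I$, none depending on $p$. We also find functions $H_y$, real on $\lambda I$, such that $\xi\mapsto H_y(\lambda\xi)$ is analytic on $\Sigma'$ with period $2\pi\mathrm i/\Delta$. Uniformly in $y>0$, they will satisfy
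$$|H_y(\lambda\xi)|\le Ce^{N+\sqrt N}\ \text{ on }\Sigma,\qquad|H_y(\lambda\xi)|\le e^{CN}\ \text{ on }\Sigma',\tag{9}$$
$$\mathbf 1\{x\ge y+u\}-o(1)\le H_y(x)\le\alpha+\gamma\mathbf 1\{x\ge y\}+o(1)\quad\text{for }x\in\lambda I.\tag{10}$$

*Case $\zeta\ge1/4$.* Take $I=[-1,2]$ and $\Sigma'=\{|\operatorname{Re}\xi|<3\}$. For an integer $d$, let
$$\psi(\xi)=\frac4\pi\sum_{0<k<d,\ k\text{ odd}}\Big(1-\frac kd\Big)\frac{\sinh\{k\Delta(\xi-1/4)\}}{k\cosh(k\Delta/4)}.$$
On both sides of $\Sigma$, $\operatorname{Im}\psi$ is a Fejér mean of the square wave $\operatorname{sgn}\sin(\Delta\operatorname{Im}\xi)$. By the maximum principle, $|\operatorname{Im}\psi|\le1$ on $\Sigma$.

On $\mathbb R$ we have $\psi'\ge\psi'(1/4)$. As $d\to\infty$ and then $\Delta\to0$,
$$\psi'(1/4)\to\frac2\pi\int_0^\infty\frac{dt}{\cosh(t/4)}=4.$$
Fix $d$ and $\Delta$ with $\psi'\ge\ell$. Then $H_y(x)=f\big(N\psi(x/\lambda)-N\psi(y/\lambda)\big)$ satisfies (9) and (10).

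*Case $\zeta<1/4$.* Choose $r_*<r<r'<1/2$ with $4/\sin\pi r'>\ell$, and put $\tau=\tan\pi r'$. Let
$$G(\xi)=\frac\Delta{2\pi}\Big[1+2\sum_{0<k<d}\Big(1-\frac kd\Big)\frac{\sinh\{k\Delta(1/2-\xi)\}}{\sinh(k\Delta/2)}\Big].$$
Its real part is a positive multiple of a Fejér kernel on the left side of $\Sigma$, and a positive constant on the right side. Hence $\operatorname{Re}G\ge0$ on $\Sigma$. On $\mathbb R$, $G$ is decreasing. As $d\to\infty$ and then $\Delta\to0$,
$$G(\xi)\to\frac1\pi\int_0^\infty\frac{\sinh\{t(1/2-\xi)\}}{\sinh(t/2)}\,dt=\cot\pi\xi,$$
together with its derivative, locally uniformly on $(0,1/2)$. We may thus assume $\tau G(r)>1$. Then $\psi=(2/\pi)\operatorname{arccosh}(\tau G)$ is positive and decreasing on $(-\infty,r]$.

We can also arrange that $|\psi'|\ge\ell$ on $[0,r]$. Put $D_0=\pi\ell$ and fix $\xi_0\in(0,r)$ with $\cot\pi\xi_0>2D_0$. On $[\xi_0,r]$, the claim follows from $\psi'\to\Lambda_{r'}'$ and (3). On $[0,\xi_0]$ we may assume $G\ge2D_0$ and $\Delta\le D_0$. There the constant term and the terms with $k\Delta\le D_0$ contribute at most $D_0$ to $G$. Every other term has logarithmic derivative at most $-D_0$. So $|G'|\ge D_0G/2$, and $|\psi'|\ge(2/\pi)|G'|/G\ge\ell$. Fix such $d$ and $\Delta$.

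The function $\psi$ branches where $\tau G=1$, so we symmetrize. Let $\chi\in\mathcal B$ be the distribution function of the density $(1-\cos v)/(\pi v^2)$. For $0<y\le r\lambda$, put $v_y=N\psi(y/\lambda)$ and
$$W_y(v)=\chi(v/\sqrt N)f(v_y-v)+\chi(-v/\sqrt N)f(v_y+v),\qquad H_y(x)=W_y\big(N\psi(x/\lambda)\big).$$
For $y>r\lambda$, put $H_y=0$.

The function $W_y$ is even and entire, with $|W_y(v)|\le C\exp\{(1+N^{-1/2})|\operatorname{Im}v|\}$. The function $\operatorname{arccosh}^2$ is analytic off $(-\infty,-1]$. By periodicity, $\operatorname{Re}(\tau G)>-1/2$ on $\Sigma'=\{-2b_0<\operatorname{Re}\xi<1/2+2b_0\}$ for some $b_0>0$. Hence $H_y(\lambda\xi)$ is analytic and periodic on $\Sigma'$.

Now $|\psi|$ is bounded on $\Sigma'$, and $|\operatorname{Im}\psi|\le1$ wherever $\operatorname{Re}G\ge0$. This gives (9). Take $I=[-b_0,r]$, on which $\psi\ge\psi(r)>0$. For $x\in\lambda I$ and $y\le r\lambda$, it follows that
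$$H_y(x)=f\big(N\psi(y/\lambda)-N\psi(x/\lambda)\big)+o(1),$$
which gives (10). For $y>r\lambda$, (10) is trivial.

**Step 2: truncation.** Expand
$$H_y(x)=\sum_{k\in\mathbb Z}c_k(y)e^{-\delta_kx},\qquad\delta_k=k\Delta/\lambda.$$
The coefficients are real. Write $\delta^-=\max\{-\delta,0\}$. Cauchy's estimate on the two sides of $\Sigma$ gives
$$\sup_y|c_k(y)|\le Ce^{N+\sqrt N}e^{-\lambda\delta_k^-/2}.\tag{11}$$
Cauchy's estimate inside $\Sigma'$ bounds the $k$th term on $\lambda I$ by $e^{CN-c'|k|}$, for some $c'>0$. So, for a large constant $C_1$, the partial sum $\tilde H_y$ over $|k|\le C_1N$ also satisfies (10). For these $k$ we have $|\delta_k|=O(N/\lambda)=o(\lambda)$ and $|\delta_k|+\delta_k^2=o(N)$. On all of $\mathbb R$,
$$|\tilde H_y(x)|\le E(x):=e^{CN(1+|x|/\lambda)}.$$

Put $\pi_0(x)=\bar\Phi(x)-\bar\Phi(x+1)$. The indices outside $\lambda I$ are controlled as follows, using $N=o(\lambda^2)$.

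- To the left of $\lambda I$, we have $\pi_0(x)E(x)\le\phi(|x|-1)E(x)=o(1)$, while $\bar\Phi(x)\ge1/2$. So the sum of $\pi_0(x_i)E(x_i)$ over these indices is $o(S)$.
- If $\zeta\ge1/4$, the sum of $\bar\Phi(x_i)E(x_i)$ over $x_i>2\lambda$ is at most $2p\cdot p^{-4+o(1)}=o(1)$.
- If $\zeta<1/4$, the same sum over indices with $\theta_j\ne0$ and $x_i>r\lambda$ is at most $2s\,p^{-r^2+o(1)}=o(1)$. The indices with $\theta_j=0$ are treated in Step 3.

**Step 3: unbiased estimation.** For $|\delta|\le\lambda$, define
$$Y_\delta=\sum_i\mathbf 1\{\delta<O_i\le\delta+1\}\,e^{\delta O_i-\delta^2/2}.$$
A change of variables shows that the $i$th summand has mean $e^{-\delta x_i}\pi_0(x_i)$. Each summand is at most $\Gamma=e^{|\delta|+\delta^2/2}$.

We claim that $\mathbb EY_\delta\le2S\Gamma e^{\lambda\delta^-}$. If $\delta\ge0$, the $i$th mean is at most $\bar\Phi(x_i)$ when $x_i\ge0$, and at most $\Gamma\le2\Gamma\bar\Phi(x_i)$ otherwise. If $\delta<0$, it is at most $e^{|\delta|\lambda}\{\bar\Phi(x_i)+\bar\Phi(\lambda)\}$, because $e^{|\delta|x}\bar\Phi(x)$ decreases on $[\lambda,\infty)$. Summing and using $2p\bar\Phi(\lambda)=m\le S$ proves the claim.

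Different features are independent, so $\operatorname{Var}Y_\delta\le2\Gamma\,\mathbb EY_\delta\le4S\Gamma^2e^{\lambda\delta^-}$. Together with (11), this gives
$$\mathbb E\sup_y\Big|\sum_{|k|\le C_1N}c_k(y)(Y_{\delta_k}-\mathbb EY_{\delta_k})\Big|\le e^{(1+o(1))N}\sqrt S=o(S).\tag{12}$$
The sum $Z(y)=\sum_{|k|\le C_1N}c_k(y)Y_{\delta_k}$ has mean $\sum_i\pi_0(x_i)\tilde H_y(x_i)$.

If $\zeta<1/4$, add to $Z(y)$ the known quantity
$$2p\{\bar\Phi(\lambda)\mathbf 1\{\lambda\ge y\}-\pi_0(\lambda)\tilde H_y(\lambda)\}.$$
There are $2p-O(s)$ indices with $\theta_j=0$, and $s\bar\Phi(\lambda)E(\lambda)=o(1)$. Up to a total error of $o(1)$, this addition replaces the contribution of each such index by $\bar\Phi(x_i)\mathbf 1\{x_i\ge y\}$.

In both cases, we now combine (10) and Step 2 with three facts: $\pi_0\le\bar\Phi$; $\pi_0(x)\ge(1-e^{-x})\bar\Phi(x)$ for $x\ge0$; and $\alpha+\gamma\ge1$. The result is
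$$(1-e^{-y})F(y+u)-o(1)\le\mathbb EZ(y)/S\le\alpha+\gamma F(y)+o(1).$$
By (12), $V(y)=Z(y)/(|\hat{\mathcal S}|\vee1)$ has the required property. ∎

### C.2 The Calibration Rule

For a standard normal $e$ and a half-width $w\ge c$, put
$$k_w(x)=\mathbb P(|e|>w\mid e>x),\qquad Q(w)=\langle k_w\rangle.$$
The function $Q$ is continuous and nonincreasing, and it tends to zero. The numbers of selections and of misses both have variance at most $S$, so
$$\sup_{w\ge c}\mathbb E\,|\mathrm{FCP}(w-c)-Q(w)|=O(m^{-1/2}).\tag{13}$$
We construct statistics $U(w)$ such that, with probability tending to one,
$$Q(w+u)-2\eta\le U(w)\le\alpha+\gamma Q(w)+2\eta\qquad\text{for all }w\ge c.\tag{14}$$
Fix $w_0>c$ with $2\bar\Phi(w_0)+\bar\Phi(w_0)/\bar\Phi(w_0/2)+e^{-w_0/2}\le\eta$.

*Half-widths $w\ge w_0$.* Let $k_w^+(x)=\min\{1,\bar\Phi(w)/\bar\Phi(x)\}$. Then $0\le k_w-k_w^+\le2\bar\Phi(w)$. Log-concavity of $\bar\Phi$ gives $k_{w+u}^+(x)\le k_w^+(x-u)$. Moreover, $k_w^+$ is the distribution function of a probability measure $\nu_w$ on $[-\infty,w]$. With $F(-\infty)=1$, it follows that
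$$\int F(y)\,\nu_w(dy)\le Q(w),\qquad Q(w+u)\le\int F(y+u)\,\nu_w(dy)+2\bar\Phi(w_0).$$
Also $\nu_w([-\infty,w_0/2])\le\bar\Phi(w_0)/\bar\Phi(w_0/2)$. By Lemma 2, $U(w)=\int_{y>w_0/2}V(y)\,\nu_w(dy)$ satisfies (14).

*Half-widths $c\le w<w_0$.* For $g\in C([0,\infty])$, put $(\mathcal Pg)(x)=\mathbb E\{g(e-x)\mid e>x\}$. This extends continuously to $[-\infty,\infty]$, with values $g(\infty)$ at $-\infty$ and $g(0)$ at $+\infty$.

Such functions are dense in $C([-\infty,\infty])$. To see this, let a finite signed measure $\nu$ annihilate them. Then $g\mapsto\int\mathcal Pg\,d\nu$ is the zero measure on $[0,\infty]$. Its atoms at $0$ and $\infty$ are $\nu(\{+\infty\})$ and $\nu(\{-\infty\})$, so both vanish. Its density on $(0,\infty)$ also vanishes, which gives
$$\int_{\mathbb R}e^{-\delta x}\frac{\phi(x)}{\bar\Phi(x)}\,\nu(dx)=0\qquad\text{for all }\delta>0.$$
Uniqueness of Laplace transforms gives $\nu=0$, and density follows from the Hahn–Banach theorem.

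The map $w\mapsto k_w$ is continuous from $[c,w_0]$ into $C([-\infty,\infty])$. Hence we can choose functions $g_w$, from a finite set that does not depend on $p$, with $\|\mathcal Pg_w-k_w\|_\infty\le\eta$. Put
$$U(w)=\frac1{|\hat{\mathcal S}|\vee1}\sum_{i:\,O_i>0}g_w(O_i).$$
By Chebyshev's inequality, $|U(w)-Q(w)|\le\eta+o_{\mathbb P}(1)$, uniformly in this range of $w$. Since $Q(w+u)\le Q(w)\le\alpha+\gamma Q(w)$, (14) follows.

Finally, define
$$\hat w=\inf\{w\in\mathbb Q,\ w\ge c:\ U(w)\le\alpha+\gamma q+3\eta\},\qquad\hat T=\hat w-c+u,$$
with $\hat w=c$ if the set is empty. Work on the event (14), with $p$ large.

For every $w>c+T_q(\theta)$, (13) gives $Q(w)\le q+O(m^{-1/2})$, so $U(w)\le\alpha+\gamma q+3\eta$. Thus $\hat T\le T_q(\theta)+u$, and the rule has overshoot at most $u$.

By (14) and the continuity of $Q$, we also have $Q(\hat w+u)\le\alpha+\gamma q+5\eta$. So $\hat w+u$ is at least the deterministic number
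$$w_1=\min\{w\ge c:Q(w)\le\alpha+\gamma q+5\eta\}.$$
Hence $\mathrm{FCP}(\hat T)\le\mathrm{FCP}(w_1-c)$, and (13) gives (8). ∎
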